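\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,paralist,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}[theorem]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\efo}{\textnormal{EF1\textsubscript{outer}}}
\newcommand{\wt}{\operatorname{wt}}
\newenvironment{cproof}{\begin{proof}\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\title{Cutset Weight and EF1 Division of Graphs among Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $m$ vertices of a connected graph are divided into connected shares for $n$ agents, call $m-n$ the \emph{surplus}. Chen and Zwicker showed that an EF1 (envy-free up to one good) division always exists when the surplus is $1$, and usually when it is $2$. We ask how large a surplus a given graph can absorb. We give each of their elementary cutsets a \emph{weight}, which depends on the sizes of the pieces it cuts off, and show that a cutset of valence $t$ and weight $w$ blocks every $n$ with $t<n\le m-w$. For trees under common additive or common monotone valuations there is no other obstruction. This yields a formula for the EF1 spectrum of every tree in these two classes. For arbitrary monotone valuations, we prove that a surplus of at most $k$ can be absorbed whenever the vertices can be partitioned into paths with at least $2k$ vertices each. The bound $2k$ is sharp for every $k\ge2$. Finally, we give a graph that guarantees connected EF1 allocations for $150$ agents with a common monotone valuation, but not for $150$ agents with differing additive valuations.
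\end{abstract}

\section{Introduction}

In fair division of graphs~\cite{Bouveret}, the goods are the vertices of a graph and each agent must receive a connected set of them. Without the connectivity requirement, one can always achieve \emph{envy-freeness up to one good}, or \emph{EF1}~\cite{Budish,Lipton}. With it, existence depends on the graph and on the number of agents. The basic positive result concerns the stronger notion \efo, in which the removed good must leave the envied share connected.

\begin{proposition}[\cite{Bilo,Igarashi}]\label{prop:path}
If a graph has a Hamiltonian path, then connected \efo\ allocations exist for any number of agents with monotone valuations.
\end{proposition}

For other graphs, Chen and Zwicker~\cite{CZ} record the answer for each number $n$ of agents in a yes/no sequence, the \emph{spectrum}. Their negative entries come from cutsets: if deleting $t$ vertices leaves $t+r$ components, where $r\ge2$, then the answer is \emph{no} for $t<n<t+r$. Their general positive entries lie at the far end of the spectrum. In a connected graph with $m$ vertices, the answer is \emph{yes} for $n\ge m-1$, and also for $n=m-2$ if no two leaves have the same neighbor.

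Two leaves with the same neighbor form a very small cutset configuration. Counting components suggests that it matters only for $n=2$, yet it reappears as the exception at $n=m-2$. This suggests reading the spectrum backwards, as a function of the \emph{surplus} $m-n$.

\begin{question}\label{q}
How large a surplus can a given graph absorb? Is the answer governed by the \emph{sizes} of the pieces that its cutsets cut off? Does it matter whether the agents share a valuation?
\end{question}

\noindent\textbf{Our contributions.}
We define the \emph{weight} of an elementary cutset, and write $\kappa(G)$ for the least weight of such a cutset in $G$. We prove four results.
\begin{compactenum}[(1)]
\item An elementary cutset of valence $t$ and weight $w$ blocks every $n$ with $t<n\le m-w$, already for common additive valuations (Theorem~\ref{thm:no}).
\item Let $T$ be a tree other than a path, and let $n\ge2$. Under common additive or common monotone valuations, $T$ guarantees connected \efo\ allocations exactly when $m-n<\kappa(T)$ (Theorem~\ref{thm:tree}).
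\item Under arbitrary monotone valuations, any graph whose vertices can be partitioned into paths with at least $2k$ vertices each guarantees connected \efo\ allocations when $m-n\le k$ (Theorem~\ref{thm:paths}). Thus, for a given surplus, the Hamiltonian path in Proposition~\ref{prop:path} can be replaced by any number of paths of bounded length. For $k\ge2$, paths with $2k-1$ vertices do not suffice.
\item There is a graph with a single cycle for which the answer at $n=150$ is \emph{yes} under common monotone valuations and \emph{no} under differing additive valuations (Theorem~\ref{thm:sep}).
\end{compactenum}
We do not determine the spectrum of every tree under arbitrary valuations. For trees in which no two vertices of degree at least three are adjacent, (2) and (3) determine the least failing surplus up to a factor of about $8/3$.

\smallskip
\noindent\textbf{Related work.}
Bil\`o et al.~\cite{Bilo} characterize the graphs that guarantee EF1 for two agents, and Bei et al.~\cite{Bei} characterize the trees that do so for three. Igarashi and Zwicker~\cite{IZ} study guarantees that hold for all subdivisions of a graph. Chen and Zwicker~\cite{CZ} conjectured that the \emph{no} entries of a spectrum are always consecutive.

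The closest later work is by Bousquet, Connor, Totschnig and Zeitoun~\cite{BCTZ}. They prove this conjecture for trees under common \emph{binary} additive valuations, and compute the corresponding threshold from cutset-like ``bad sets.'' Theorem~\ref{thm:tree} proves the conjecture for trees under all common additive and all common monotone valuations, where the threshold can be different (Example~\ref{ex:fork}). The same authors construct graphs without Hamiltonian paths whose spectrum is all \emph{yes} under common monotone valuations. They choose a vertex order that depends on the valuation, an idea we also use.

Bil\`o et al.~\cite{Bilo} point out that they know of no graph that guarantees EF1 for identical valuations but not for differing ones. Theorem~\ref{thm:sep} supplies such a graph.

\smallskip
\noindent\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes terminology and states two tools. Section~\ref{sec:weight} introduces weight and proves the obstruction theorem. Section~\ref{sec:tree} treats trees under common valuations. Section~\ref{sec:arb} treats arbitrary valuations and gives the counterexample. We close with open problems.

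\section{Preliminaries: Guarantees and Two Tools}\label{sec:prelim}

Throughout, $G=(V,E)$ is a finite connected graph with $m$ vertices. Each agent $i\in\{1,\dots,n\}$ has a valuation $v_i\colon 2^V\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. All valuations are \emph{monotone}, meaning that $v_i(S)\le v_i(S')$ for $S\subseteq S'$. They are \emph{common} if they all coincide. As in~\cite{CZ}, \emph{CM} stands for common monotone and \emph{CA} for common additive.

A \emph{connected allocation} partitions $V$ into connected shares $A_1,\dots,A_n$, where the empty set counts as connected. It is \emph{EF1} if for all $i,j$ with $A_j\ne\emptyset$ some $x\in A_j$ satisfies $v_i(A_i)\ge v_i(A_j\setminus\{x\})$. It is \efo\ if $x$ can moreover be chosen with $A_j\setminus\{x\}$ connected. For a given class of valuations, the $n$th entry of the \emph{spectrum} is \emph{yes} if connected \efo\ allocations always exist. It is \emph{no} if some instance has no connected EF1 allocation. The entry is trivially \emph{yes} for $n=1$ and for $n\ge m$.

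Following~\cite{CZ}, a set $X$ of $t$ vertices is an \emph{elementary cutset} of \emph{valence} $t$ if $G-X$ has at least $t+2$ components. A \emph{branch vertex} has degree at least three. A \emph{spider} is a tree with exactly one branch vertex, and its \emph{legs} are the components left when that vertex is deleted. Paths in $G$ need not be induced, and $|P|$ is the number of vertices of the path $P$.

Section~\ref{sec:arb} uses two known results. The first is the Eilenberg--Montgomery coincidence theorem, combined with the Vietoris--Begle theorem.

\begin{proposition}[\cite{EM}; see also \cite{Gorn}]\label{prop:EM}
Let $Q$ be a nonempty compact convex subset of a Euclidean space. Let $\pi\colon\mathcal E\to Q$ be a composition of finitely many continuous surjections between compact metric spaces, each with contractible fibers. Then for every continuous $\varphi\colon\mathcal E\to Q$ there is an $e\in\mathcal E$ with $\varphi(e)=\pi(e)$.
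\end{proposition}

The second is a form of the integrality of network flows. A family of sets is \emph{laminar} if any two of its members are disjoint or nested.

\begin{proposition}[\cite{BCKM}]\label{prop:round}
Take finitely many real numbers and two laminar families of subsets of their index set. One can replace each number by its floor or ceiling so that the sum over each member of either family is also replaced by its floor or ceiling.
\end{proposition}

\section{Cutset Weight and Obstruction Theorem}\label{sec:weight}

We begin with the configuration mentioned in the introduction.

\begin{example}\label{ex:fork}
Suppose $m\ge4$ and two leaves have the same neighbor. Give these leaves value $2$ and all other vertices value $3$, and let $n=m-2$. Some agent has at most one vertex, so in an EF1 allocation no share has three. One of the two leaves is therefore a share by itself, and its owner rules out any share with two vertices of value $3$. This forces at least $m-1$ shares, which is too many.

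Unequal values are needed here. Consider the spider with legs of sizes $1,1,2$ and three agents with a common additive $0/1$ valuation. If at most three vertices have value $1$, put them in different shares. Otherwise use two disjoint edges and a single vertex of value $1$. Either way the allocation is \efo.
\end{example}

For larger pieces, the role of a leaf is played by an odd number of vertices of value $2$. All but one of them can be paired off, so a piece uses up a surplus of about half its size.

\begin{definition}[weight]
The \emph{weight} of a nonempty connected set $K$ is $\wt(K)=\lfloor|K|/2\rfloor+1$. The \emph{weight} of an elementary cutset $X$ of valence $t$ is the sum of the weights of the $t+1$ smallest components of $G-X$. We write $\kappa(G)$ for the least weight of an elementary cutset of $G$, with $\kappa(G)=\infty$ if there is none.
\end{definition}

We will use the identity $|K|-\wt(K)=\lfloor(|K|-1)/2\rfloor$ and the bound $\wt(K)\ge(|K|+1)/2$.

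\begin{theorem}\label{thm:no}
Let $X$ be an elementary cutset of $G$ with valence $t$ and weight $w$. For every $n$ with $t<n\le m-w$, there is a CA valuation for $n$ agents under which no connected EF1 allocation exists.
\end{theorem}

\begin{proof}
Let $K_0,\dots,K_t$ be the $t+1$ smallest components of $G-X$, and let $S$ be their union. There is a further component, so $m-|S|\ge t+1$. By the bounds on $n$, we can write $n=h+s$ with $s=s_0+\dots+s_t$, where
\[
t+1\le h\le m-|S|\qquad\text{and}\qquad 0\le s_j\le\lfloor(|K_j|-1)/2\rfloor .
\]
Give value $2$ to $2s_j+1$ vertices of each $K_j$, and call them \emph{small}. Give value $3$ to $h$ vertices outside $S$, including all of $X$, and call them \emph{large}. All other vertices have value $0$. The number of valuable vertices is $h+2s+t+1$, which is greater than $n$ and at most $2n$.

Suppose there is a connected EF1 allocation. If a share held three valuable vertices, then every share would be worth at least $4$ and would hold at least two. There are too few valuable vertices for this, so each share holds at most two.

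By parity, for each $j$ some share holds exactly one small vertex of $K_j$. If this share holds a second valuable vertex, then it leaves $K_j$ and so meets $X$. Its second valuable vertex then lies in $X$. Since $|X|=t$, this cannot happen for all $t+1$ values of $j$. Some share is therefore worth exactly $2$, and so no share holds two large vertices.

Thus $h$ shares hold a large vertex. Only the $t$ shares that meet $X$ can also hold a small vertex, and they hold at most one each. At least $2s+1$ small vertices remain, and they require $s+1$ further shares. This contradicts $n=h+s$.
\end{proof}

If $G-X$ has $t+r$ components, then $m-w\ge m-|S|\ge t+r-1$. So for elementary cutsets, the range in Theorem~\ref{thm:no} contains the critical interval of~\cite{CZ}.

\section{EF1 Spectrum of a Tree}\label{sec:tree}

We first describe a way to obtain fair allocations from paths, which applies to any graph $G$. Fix a CM valuation. List the nonempty connected sets as $S_1,\dots,S_L$ in order of nondecreasing value, placing smaller sets first in case of ties. At \emph{stage} $p\in\{0,\dots,L\}$, the \emph{good} sets are $S_{p+1},\dots,S_L$. Connected supersets of good sets are good. Every good set is worth at least as much as every connected set that is not good. A vertex $x$ is \emph{heavy} if $\{x\}$ is good.

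For a subgraph $F$, let $\nu_p(F)$ be the largest number of pairwise disjoint sets that are connected in $F$ and good at stage $p$. Only one set changes status between consecutive stages, so
\begin{equation}\label{eq:step}
\nu_0(F)=|V(F)|,\qquad \nu_L(F)=0,\qquad \nu_p(F)-\nu_{p+1}(F)\in\{0,1\}.
\end{equation}

\begin{definition}[settled path]
A path $P$ is \emph{settled} at stage $p$ if one of its ends is heavy or $\nu_p(P)\ge|P|/2$.
\end{definition}

\begin{lemma}\label{lem:settled}
Let $F$ be a spanning subgraph of $G$ whose components are paths, all settled at stage $p$. If $\nu_p(F)\le n\le m$, then there is a connected \efo\ allocation for $n$ agents.
\end{lemma}

\begin{proof}
A settled path is also settled at all earlier stages. By \eqref{eq:step}, we may therefore assume $\nu_p(F)=n$.

Let $P$ be a component of $F$. Starting from one end, repeatedly cut off the shortest good initial segment. This produces $\nu_p(P)$ pieces, since its $q$th piece ends no later than the $q$th member of any family of disjoint good subpaths. Each piece ceases to be good when its last vertex is removed. There may be a nonempty remainder, which we avoid as follows.

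If $P$ has a heavy end, cut toward that end, and no remainder is left. Otherwise $\nu_p(P)\ge|P|/2$. If there is a remainder, then some piece must be a single heavy vertex $x$. Keep the pieces before $x$, and cut the rest of $P$ again, this time from the far end toward $x$. The procedure is optimal in both directions, so the number of pieces is unchanged, and now there is no remainder.

We obtain a partition of $V$ into $n$ good subpaths, each of which ceases to be good when one of its ends is removed. This is an \efo\ allocation.
\end{proof}

\begin{theorem}\label{thm:tree}
Let $T$ be a tree with $m$ vertices that is not a path. Under CA valuations, and also under CM valuations, the $n$th entry of the spectrum of $T$ is \emph{no} for $2\le n\le m-\kappa(T)$ and \emph{yes} for all other $n$.
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(T)$.

\begin{claim}\label{cl:half}
Every branch vertex forms an elementary cutset of weight at most $(m+1)/2$.
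\end{claim}

\begin{cproof}
Let $a_1\le a_2\le a_3$ be the sizes of the three smallest components left by deleting it. If $a_3\ge2$, then $a_1+a_2\le m-3$, so the weight is at most $(m-3)/2+2$. If $a_3=1$, then the weight is $2$ and $m\ge4$.
\end{cproof}

By Theorem~\ref{thm:no}, a branch vertex blocks every $n$ with $2\le n\le(m-1)/2$. A cutset of weight $\kappa$ and valence $t$ blocks every $n$ with $t<n\le m-\kappa$, and $t\le(m-2)/2$. Together these give all the \emph{no} entries. For the \emph{yes} entries, fix a CM valuation.

\begin{claim}\label{cl:dich}
At each stage $p$, either $T$ has a partition into settled paths, or $\nu_p(T)\le m-\kappa$.
\end{claim}

\begin{cproof}
A \emph{certificate} in a subtree $T'$ consists of a set $X\subseteq V(T')$ and a family $\mathcal K$ of components of $T'-X$, each of which is an unsettled path. Its \emph{excess} is $|\mathcal K|-|X|$.

We first show that a certificate of excess $1$ in $T$ implies $\nu_p(T)\le m-\kappa$. An unsettled path $K$ contains at most $|K|-\wt(K)$ disjoint good sets. A connected set contained in no member of $\mathcal K$ has a vertex outside $\bigcup\mathcal K$. Hence
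\[
\nu_p(T)\le m-\sum_{K\in\mathcal K}\wt(K).
\]
If $T-X$ has a component outside $\mathcal K$, then $X$ is an elementary cutset and the sum is at least $\kappa$. Otherwise the sum is at least $\sum_{K}(|K|+1)/2=(m+1)/2$, which is at least $\kappa$ by Claim~\ref{cl:half}.

Now assume that $T$ has no certificate of excess $1$. Root $T$, and let $T_u$ be the subtree rooted at $u$. Working upward, we give each vertex $u$ one of three labels, with the following meanings.
\begin{compactitem}[--]
\item \emph{Open:} $T_u$ has a partition into settled paths, one of which starts at $u$ and ends at a heavy vertex (possibly $u$ itself).
\item \emph{Closed:} $T_u$ has a partition into settled paths, and a certificate of excess $0$ with $u\in X$.
\item \emph{Pending:} there is an unsettled path $R_u$ in $T_u$ ending at $u$ such that $T_u-R_u$ has a partition into settled paths, and $T_u$ has a certificate of excess $1$ with $R_u\in\mathcal K$.
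\end{compactitem}

Suppose the children of $u$ are labeled. At most one of them is pending. Otherwise we could unite the certificates of two pending children and add $u$ to $X$, obtaining a certificate of excess $1$ in $T$. If $u$ has a pending child $c$, let $R$ be $R_c$ extended by $u$. If not, let $R=\{u\}$.

\emph{Case 1: $R$ is settled, or $u$ has an open child.} If $R$ is settled, add it to the paths supplied by the children. Otherwise join $R$ to the path that leads from an open child to a heavy vertex. Either way, $T_u$ is partitioned into settled paths. If $u$ has no pending child, then the path containing $u$ starts at $u$ and ends at a heavy vertex, so we label $u$ open. If $u$ has a pending child, we add $u$ to the set $X$ of that child's certificate and label $u$ closed.

\emph{Case 2: $R$ is unsettled and $u$ has no open child.} Unite the certificates of all the children. Each closed child lies in $X$, so $R$ is a component of $T_u-X$. Put $R$ into $\mathcal K$, in place of $R_c$ if there is a pending child $c$. The excess is then $1$, and we label $u$ pending with $R_u=R$.

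By assumption the root is not pending, so $T$ has a partition into settled paths.
\end{cproof}

Let $m-\kappa<n\le m$. A partition into settled paths exists at stage $0$ but not at stage $L$. Let $p$ be the last stage at which one exists, and let $F$ be the union of its paths. By \eqref{eq:step} and Claim~\ref{cl:dich},
\[
\nu_p(F)\le\nu_p(T)\le\nu_{p+1}(T)+1\le m-\kappa+1\le n.
\]
Lemma~\ref{lem:settled} now gives the allocation.
\end{proof}

\begin{example}\label{ex:spider}
A spider whose two smallest legs have $a$ and $b$ vertices has
\[
\kappa=\lfloor a/2\rfloor+\lfloor b/2\rfloor+2 .
\]
The branch vertex alone attains this value. Conversely, any elementary cutset $X$ contains the branch vertex, because deleting any other vertex adds at most one component. A leg holding $x$ vertices of $X$ supplies at most $x+1$ of the $|X|+1$ components counted in the weight, so at least two legs supply exactly that many. Such a leg with $\ell$ vertices contributes at least $\lceil(\ell+1)/2\rceil=\lfloor\ell/2\rfloor+1$.
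\end{example}

\section{Arbitrary Valuations}\label{sec:arb}

When valuations differ, there is no single notion of a good set. We use a fixed point argument to put the agents on a common scale. As in~\cite{Bilo,Igarashi}, knives may rest inside vertices and are rounded at the end; the roundings below are the vertices of a simplex in Kuhn's triangulation, which those papers use at half-integer scale.

The new difficulty is that we do not know how many agents each path should serve. We therefore cut a path with $\ell$ vertices into a fixed number $\ell-k$ of slots, as though it had to absorb the whole surplus. A short slot whose vertices are all individually desirable may then serve more than one agent.

\subsection{Partitions into long paths}

\begin{theorem}\label{thm:paths}
Let $k\ge1$, and suppose that the vertices of $G$ can be partitioned into paths with at least $2k$ vertices each. Then for every $n\ge m-k$ and all monotone valuations of $n$ agents, there is a connected \efo\ allocation.
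\end{theorem}

\begin{proof}
The hypothesis remains true when $k$ is lowered, so we may assume $n=m-k$. Let the paths be $P_1,\dots,P_r$, and put $N_j=|P_j|-k$. An \emph{interval} is the vertex set of a possibly empty subpath of some $P_j$. All shares will be nonempty intervals, so we may add $1$ to the value of every nonempty set. Choose $\varepsilon>0$ such that $v_i(I)>v_i(J)$ implies $v_i(I)>(1+\varepsilon)v_i(J)$, for all agents $i$ and intervals $I,J$. Let $\Delta$ be the simplex of probability vectors on the agents, let $e_i$ be its $i$th vertex, and write $|z|=\sum_i z_i$.

Given $\lambda\in\Delta$ and $\theta>0$, we say that
\begin{compactitem}[--]
\item agent $i$ \emph{likes} an interval $I$ if $\lambda_iv_i(I)\ge\theta$, and likes a vertex $x$ if she likes $\{x\}$;
\item $I$ is \emph{lean} if it is empty, or if for each agent $i$ it has an end $x$ with $\lambda_iv_i(I\setminus\{x\})\le(1+\varepsilon)\theta$.
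\end{compactitem}
Single vertices are lean, and so are subintervals of lean intervals. By the choice of $\varepsilon$, it suffices to find $\lambda$, $\theta$ and an allocation that gives each agent a lean interval she likes.

\smallskip
\noindent\emph{Slots.}
Consider one of the paths, with vertices $1,\dots,\ell$, together with a further parameter $\sigma\in[0,1]$. Let vertex $x$ occupy the real segment $[x-1,x]$. A \emph{slot} is a segment $B=[s,u]\subseteq[0,\ell]$, of length $|B|=u-s\ge0$. Let $\omega_x$ be the length of $B\cap[x-1,x]$. The slot \emph{meets} $x$ if $\omega_x>0$, and \emph{covers} $x$ if $\omega_x=1$. Its \emph{roundings} are the intervals
\[
\{\lfloor s+\tau\rfloor+1,\dots,\lfloor u+\tau\rfloor\},\qquad 0\le\tau<1 .
\]
Comparing the fractional parts of $s$ and $u$ gives an equivalent description. The pairs $(\lfloor s+\tau\rfloor,\lfloor u+\tau\rfloor)$ are exactly the integer pairs $(s',u')$ for which
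\begin{equation}\label{eq:round}
s',\ u',\ u'-s'\quad\text{are floors or ceilings of}\quad s,\ u,\ u-s,\quad\text{respectively.}
\end{equation}
Each rounding contains every vertex that $B$ covers, and only vertices that $B$ meets. The average size of a rounding, over $\tau$, is $|B|$.

An agent \emph{claims} $B$ if she likes all of its roundings. The slot $B$ is
\begin{compactitem}[--]
\item \emph{claimed} if some agent claims it (which forces $|B|\ge1$);
\item \emph{lean} if all of its roundings are lean;
\item \emph{splittable} if $|B|\le1+\sigma$ and each vertex it meets is liked by some agent;
\item \emph{admissible} if it is lean or splittable.
\end{compactitem}

\begin{claim}\label{cl:basic}
A slot containing a claimed slot is claimed. A subslot of a lean or splittable slot is lean or splittable, respectively. Being claimed by a given agent, being lean, and being splittable are closed conditions on $(s,u,\lambda,\theta,\sigma)$. Every unclaimed slot is lean.
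\end{claim}

\begin{cproof}
The statements about inclusion follow by comparing roundings with the same $\tau$. Each rounding of $B$ arises from an open set of values of $\tau$, so it is also a rounding of every slot close enough to $B$. Likewise, a vertex met by $B$ is met by all nearby slots. This gives closedness.

Let $B$ be unclaimed, let $I$ be a nonempty rounding of $B$, and let $i$ be an agent. There is a rounding $J$ that $i$ does not like. Between the two values of $\tau$, each endpoint moves by at most one, and they do not move in opposite directions. So $I$ has an end $x$ with $I\setminus\{x\}\subseteq J$, and $\lambda_iv_i(I\setminus\{x\})<\theta$.
\end{cproof}

In particular, if some claimed slot starts at $s$, then there is a shortest one. It is lean, being a limit of unclaimed slots.

For $q\ge0$, let $U_q$ be the set of $s\in[0,\ell]$ such that $[s,\ell]$ contains $q$ claimed slots with disjoint interiors. Let $W_q$ be the set of $s$ such that $[s,\ell]$ can be cut into $q$ admissible slots, possibly of length zero. Thus $U_0=[0,\ell]$ and $W_0=\{\ell\}$. By Claim~\ref{cl:basic}, $U_q$ is a closed initial segment of $[0,\ell]$, possibly empty, and $W_q$ is a closed final segment.

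\begin{claim}\label{cl:cut}
The segment $[s,\ell]$ can be cut into $q$ slots, each both claimed and admissible, if and only if $s\in U_q\cap W_q$.
\end{claim}

\begin{cproof}
Necessity is immediate. For sufficiency, note first that $U_q\cup W_q=[0,\ell]$. Indeed, starting from any point, repeatedly cut off a shortest claimed slot. Either we obtain $q$ slots, or we obtain fewer together with an unclaimed remainder, and all of these are lean.

We now use induction on $q$, the case $q=0$ being trivial. Let $s\in U_q\cap W_q$. Let $[s,f]$ be the shortest claimed slot and $[s,g]$ the longest admissible slot starting at $s$. Then $f\le g$, $f\in U_{q-1}$ and $g\in W_{q-1}$. The closed sets $U_{q-1}$ and $W_{q-1}$ cover $[f,g]$ and both intersect it, so they have a common point $u\in[f,g]$. The slot $[s,u]$ is claimed and admissible, and induction applies to $[u,\ell]$.
\end{cproof}

\noindent\emph{Loads.}
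A load records how much of each agent a slot serves. For a claimed admissible slot $B$, let $Z(B)\subseteq\mathbb R^n$ consist of all \emph{loads} $z$ of the following four types. The sums run over the vertices $x$ met by $B$, and each $d_x\in\Delta$ is supported on agents who like $x$.
\begin{compactenum}[(a)]
\item $B$ is lean, and $z\in\Delta$ is supported on agents who claim $B$.
\item $B$ is splittable, and $z=\sum_x\omega_xd_x$.
\item $B$ is lean and splittable, and $z=\sum_x\mu_xd_x$, where $0\le\mu_x\le\omega_x$ and the numbers $\mu_x$ of the covered vertices have sum at least $1$.
\item $B$ is lean and splittable, and $z=\mu d$, where $1\le\mu\le|B|$ and $d\in\Delta$ is supported on agents who like every vertex met by $B$.
\end{compactenum}
Types (c) and (d) are there to connect type (a) with type (b). Every load satisfies
\begin{equation}\label{eq:load}
1\le|z|\le\min\{|B|,\,1+\sigma\}.
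\end{equation}

\begin{claim}\label{cl:Z}
The set $Z(B)$ is nonempty and contractible, and $z\in Z(B)$ is a closed condition on $(z,s,u,\lambda,\theta,\sigma)$.
\end{claim}

\begin{cproof}
The loads of any one type form a convex set. If $B$ is only lean or only splittable, then $Z(B)$ is the nonempty set of loads of type (a) or (b), respectively. Suppose $B$ is both.

If $B$ covers a vertex $x$, then every load of type (b) or (d) is also of type (c). An agent $i$ who likes $x$ claims $B$, so $e_i$ has both types (a) and (c).

If $B$ covers no vertex, then there are no loads of type (c). Since $|B|\ge1$, the slot meets exactly two vertices, and each of them alone is a rounding. So the agents who claim $B$ are those who like both vertices, and every load of type (a) is of type (d). For such an agent $i$, the vector $|B|e_i$ has both types (b) and (d).

In both cases $Z(B)$ is the union of two intersecting convex sets, and is therefore contractible.

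For closedness, take a convergent sequence. Pass to a subsequence on which the type, the met vertices and the covered vertices are constant, and all coefficients converge. The limit slot meets no additional vertex and still covers the covered ones. By Claim~\ref{cl:basic}, the limit is a load of the same type.
\end{cproof}

\noindent\emph{The fixed point.}
For $\lambda\in\Delta$, put $v_\lambda(I)=\max_i\lambda_iv_i(I)$. Let $\theta_j(\lambda)$ be the maximum, over partitions of $P_j$ into $N_j$ nonempty intervals, of the least $v_\lambda$-value of a part. This function is continuous and at least $1/n$. Choose $\rho_0\in(0,1)$ with $(1+\varepsilon)\rho_0\theta_j(\lambda)<1/n$ for all $j$ and $\lambda$, and let $Q=\Delta\times[\rho_0,1]$. A point $(\lambda,\rho)\in Q$ determines the remaining parameters continuously, by
\[
\theta=\rho\min_j\theta_j(\lambda),\qquad
\sigma_j=\min\Big\{1,\ \frac{\theta_j(\lambda)-\theta}{\varepsilon\theta}\Big\},
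\]
where $\sigma_j$ is the value of $\sigma$ used on $P_j$.

A \emph{configuration} consists of a point of $Q$, a cutting of each $P_j$ into $N_j$ claimed admissible slots, and a load for each slot. Its \emph{total load} is the sum of these loads.

\begin{claim}\label{cl:fix}
Some configuration has total load $(1,\dots,1)$.
\end{claim}

\begin{cproof}
We first show that every point of $Q$ belongs to a configuration. By Claims~\ref{cl:cut} and~\ref{cl:Z}, we need $0\in U_{N_j}\cap W_{N_j}$ for each path $P_j$. We have $0\in U_{N_j}$ because $\theta\le\theta_j(\lambda)$. For $W_{N_j}$ there are two cases.

If $\sigma_j=1$, consider the slot formed by two consecutive vertices. It is splittable if each of them is liked by some agent, and it is lean otherwise. So $P_j$ can be cut into $\lceil|P_j|/2\rceil$ admissible slots. This number is at most $N_j$, because $|P_j|\ge2k$.

If $\sigma_j<1$, then $\theta_j(\lambda)<(1+\varepsilon)\theta$. Repeatedly cut off the shortest initial interval whose $v_\lambda$-value exceeds $\theta_j(\lambda)$. By the definition of $\theta_j$, this yields fewer than $N_j$ intervals and a remainder. All of them are lean.

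Let $\mathcal E$ be the set of configurations, which is compact by Claims~\ref{cl:basic} and~\ref{cl:Z}. We have shown that the projection $\pi\colon\mathcal E\to Q$ is onto. Factor it by first forgetting the loads, and then forgetting the cut points one at a time, from right to left on each path, each time mapping onto the image. The fibers of the first map are products of sets $Z(B)$. A fiber of a later map consists of the points $u\in U_q\cap W_q$ for which $[s,u]$ is claimed and admissible, where $s$ is the preceding cut point and $q$ is the number of slots after $u$. This is a segment. So Proposition~\ref{prop:EM} applies to $\pi$.

For a configuration with parameters $(\lambda,\rho)$ and total load $z$, let $\varphi$ be the point of $Q$ nearest to
\[
(\lambda-z,\ \rho+|z|-n).
\]
Take a configuration at which $\varphi=\pi$. We show that $|z|=n$. This is immediate if $\rho_0<\rho<1$.

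If $\rho=1$, then $\varphi=\pi$ gives $|z|\ge n$. Some path $P_j$ has $\sigma_j=0$. By \eqref{eq:load}, it contributes $|P_j|-k$ to $|z|$, and every other path contributes at most its number of vertices. Hence $|z|\le m-k=n$.

If $\rho=\rho_0$, then $\varphi=\pi$ gives $|z|\le n$. Here $(1+\varepsilon)\theta<1/n$, while some agent has $\lambda_i\ge1/n$. So no interval with two or more vertices is lean, and lean slots have length at most $1$. By \eqref{eq:load} and the definition of type (b), each load then has sum equal to the length of its slot. This gives $|z|=m>n$, so this case does not occur.

Finally, $\lambda$ is the point of $\Delta$ nearest to $\lambda-z$. This means that $z_i=\min_hz_h$ whenever $\lambda_i>0$. An agent with $\lambda_i=0$ likes nothing, so she has $z_i=0$, which is again the minimum. All coordinates of $z$ are therefore equal, and so they equal $1$.
\end{cproof}

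\noindent\emph{Rounding.}
Fix the configuration of Claim~\ref{cl:fix}, and a representation of each load as one of the four types. We divide the slots into \emph{cells}, each carrying nonnegative \emph{entries} that belong to agents.
\begin{compactitem}[--]
\item A slot with a load of type (a) or (d) is a single cell. Its entries are the coordinates of the load.
\item A slot with a load of type (b) is cut at the integers. The part inside vertex $x$ is a \emph{minor} cell, whose entries are the coordinates of $\omega_xd_x$.
\item For a slot with a load of type (c), consider each vertex $x$ that is met but not covered. From the corresponding end of the slot, cut off a minor cell of length $\mu_x$ with entries $\mu_xd_x$. What remains is a lean \emph{central} cell. It carries a separate group of entries $\mu_xd_x$ for each covered vertex $x$.
\end{compactitem}
Discard cells of length zero. Give each cell one more nonnegative entry, its \emph{slack}, so that its entries sum to its length. Minor cells have slack $0$.

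Apply Proposition~\ref{prop:round} to all the entries. The first laminar family consists of the entries of the first $q$ cells of a path, for every path and every $q$; the entries of each cell; the non-slack entries of each cell; and each group in a central cell. The second family consists of the entries of each agent.

The rounded cell totals are lengths of consecutive intervals that partition each path. By \eqref{eq:round}, each of these intervals is a rounding of its cell. Each agent has exactly one entry equal to $1$, and that entry was positive before rounding. Assign her to its cell. The number of agents assigned to a cell is at most the size of its interval. We check the four kinds of cell.
\begin{compactitem}[--]
\item A minor cell inside $x$ becomes either the empty set with no agent, or $\{x\}$ with one agent who likes $x$.
\item A cell of type (a) becomes a lean interval with exactly one agent, who likes it.
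\item A cell of type (d) becomes a lean interval with at least one agent, and each of its agents likes all of its vertices. Cut it into one nonempty subinterval per agent.
\item A central cell becomes a lean interval with at least one agent. Its agents come from different groups, so they like distinct vertices of the interval. Cut it into one subinterval around each of these vertices.
\end{compactitem}
Every vertex is now allocated, and each agent has a lean interval she likes.
\end{proof}

The bound $2k$ is sharp for every $k\ge2$, even for trees and CA valuations. The spider with legs of sizes $1$, $2k-3$ and $2k-1$ splits into two paths with $2k-1$ vertices each. It has $\kappa=k$ by Example~\ref{ex:spider}, so its entry at $n=m-k$ is \emph{no}.

As in~\cite{CZ}, call a graph \emph{saturated} if no two of its branch vertices are adjacent.

\begin{corollary}\label{cor}
The following hold under arbitrary monotone valuations.
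\begin{compactenum}[(1)]
\item If $G$ is obtained from a connected graph by subdividing every edge at least $2k$ times, then its entry is \emph{yes} whenever $m-n\le k$.
\item If $T$ is a saturated tree other than a path and $n\ge2$, then its entry is \emph{yes} when $m-n\le(3\kappa(T)-4)/8$, and \emph{no} when $m-n\ge\kappa(T)$.
\item Let $T$ be a spider whose two smallest legs have sizes $a$ and $b$, not both even, and whose other legs have size greater than $a+b$. Then $T$ has the spectrum given in Theorem~\ref{thm:tree}.
\end{compactenum}
\end{corollary}

\begin{proof}
The \emph{no} entries come from Theorem~\ref{thm:tree}. For the \emph{yes} entries we supply the paths required by Theorem~\ref{thm:paths}.

(1) Take the path of new vertices on each edge, and attach each original vertex to the path of one incident edge.

(2) Let $d$ be the least number of vertices on a path between two leaves. The branch vertices on such a path form an elementary cutset. If there are $t$ of them, they cut the path into $t+1$ components with $d-t$ vertices in all. Since $\wt(K)\le\frac23(|K|+1)$ for every nonempty $K$, we get $\kappa(T)\le\frac23(d+1)$.

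Root $T$ at a leaf and start a path at every other leaf. Working upward, let each remaining vertex extend a shortest path among those ending at its children. Suppose a path $P$ ending at a child of $u$ is not extended. Then $P$, $u$ and the chosen path join two leaves, so $2|P|+1\ge d$. The path that reaches the root has at least $d$ vertices. So every path has at least $(d-1)/2\ge\frac34\kappa(T)-1$ vertices.

(3) Join the two smallest legs through the branch vertex, and keep the other legs. Each path has at least $a+b+1\ge2(\kappa(T)-1)$ vertices.
\end{proof}

\subsection{A Counterexample}

In Section~\ref{sec:tree} the paths were chosen after seeing the valuation, whereas in Theorem~\ref{thm:paths} they are fixed in advance. The next example shows that this freedom of choice can suffice for common valuations while failing for differing ones.

The graph $G^*$ has a cycle $b,x_2,c_1,c_2,\dots,c_8,x_1$ and a leaf $a$ adjacent to $b$. For $i=1,2$ it also has a path $R_i$ on $76$ further vertices, whose eighth vertex $y_i$ is adjacent to $x_i$. Let $L_i$ consist of the first $7$ vertices of $R_i$, and $D_i$ of the other $69$. Thus $G^*$ has $164$ vertices. It has a \emph{reflection}, which exchanges $x_1$ with $x_2$, $R_1$ with $R_2$, and $c_j$ with $c_{9-j}$.

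\begin{theorem}\label{thm:sep}
The graph $G^*$ has a connected \efo\ allocation for $150$ agents under every CM valuation. There are additive valuations for $150$ agents under which it has no connected EF1 allocation.
\end{theorem}

\begin{proof}
First fix a CM valuation, and use the stages of Section~\ref{sec:tree}. Let $M_1$ be the path $a,b,x_2,c_1,\dots,c_8,x_1$, and let $M_2$ be its reflection. Write $M_iD_i$ for $M_i$ followed by $D_i$. Consider the four partitions into paths
\[
(L_1,\ M_1D_1,\ R_2),\quad(L_2,\ M_2D_2,\ R_1),\quad(M_1,\ R_1,\ R_2),\quad(M_2,\ R_1,\ R_2).
\]
Call the first path of each partition \emph{short}. Let $p$ be the last stage at which some short path $P$ has $\nu_p(P)\ge|P|/2$, and let $F$ be the corresponding partition.

At stage $p+1$, each $L_i$ contains at most $3$ disjoint good subpaths, and each $M_i$ at most $5$. At most $138$ disjoint sets meet $D_1\cup D_2$. Hence $\nu_{p+1}(F)\le3+3+5+138=149$. By \eqref{eq:step}, there is a stage $q\le p$ with $\nu_q(F)=150$. At this stage the short path of $F$ is settled. Each other path $P$ of $F$ is settled too, since $\nu_q(P)\ge|P|-14\ge|P|/2$. Lemma~\ref{lem:settled} gives the allocation.

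For the second statement, take two \emph{teams} of $75$ agents. Every agent of team~1 gives value $7$ to each vertex of $L_1$ and value $8$ to each vertex of $D_1$. The team consists of five groups of $15$ agents, one for each of the sets
\[
\{a,b,x_2,y_2\},\quad\{a,b,x_2,c_1\},\quad\{c_1,c_2,c_3,c_4\},\quad\{c_4,c_5,c_6,c_7\},\quad\{x_1\}.
\]
An agent gives value $3$ to each vertex in the set of her group, and value $0$ to all remaining vertices. Team~2 is the reflection of team~1. Call the four-element sets above, and their reflections, \emph{windows}. Suppose there is a connected EF1 allocation.

\begin{claim}\label{cl:seven}
Every agent values her share at $7$ or more.
\end{claim}

\begin{cproof}
If some share holds two vertices of $R_i$, then EF1 gives the claim for team~$i$. This happens for at least one $i$. Otherwise, as at most one share meets both $R_1$ and $R_2$, there would be at least $151$ shares. Suppose it happens for $R_2$ but not for $R_1$. Then each of the $75$ vertices of $R_1\setminus\{y_1\}$ is a share by itself. These shares are worthless to team~2, so they go to the $75$ agents of team~1. The remaining case is symmetric.
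\end{cproof}

\begin{claim}\label{cl:window}
No share contains a window, or three vertices of $R_1\cup\{x_1\}$.
\end{claim}

\begin{cproof}
No share is empty, so at most $14$ shares have more than one vertex. Each group therefore has a member whose share is a single vertex, worth at most $8$ to her. A share of either forbidden kind would be worth at least $9$ to the members of one group, whichever vertex is removed.
\end{cproof}

By Claim~\ref{cl:seven}, the share $S$ containing $a$ also contains $b$ and one of $x_1,x_2$. By symmetry, assume $x_2\in S$. Then $c_1,y_2\notin S$ by Claim~\ref{cl:window}. The two claims now force the share of $c_1$ to be $\{c_1,c_2,c_3\}$, and the share of $c_4$ to be $\{c_4,c_5,c_6\}$.

Let $S'$ be the share of $c_7$. The set $\{c_7,c_8,x_1\}$ is worth at most $6$ to everyone, so $S'$ contains this set together with $b$ or $y_1$. If $b\in S'$, then $S'=S$ contains the window $\{a,b,x_1,c_8\}$. So $y_1\in S'$, and Claim~\ref{cl:window} gives $S'=\{c_7,c_8,x_1,y_1\}$ and $S=\{a,b,x_2\}$.

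It follows that the seven vertices of $L_1$ form a union of shares of size at most two. There are at least four such shares, and one of them is a single vertex. Its owner belongs to team~1 and values it at $7$, so no share holds two vertices of $D_1$. Thus $D_1\setminus\{y_1\}$ consists of $68$ shares.

Together with $S$, $S'$ and the two triples, we have found at least $4+68+4=76$ shares, each worth at most $6$ to every agent of team~2. By Claim~\ref{cl:seven} they all belong to team~1, which has only $75$ agents.
\end{proof}

\section{Conclusion}

For trees under common valuations, Question~\ref{q} has an exact answer: the least surplus at which fairness can fail is the least weight of an elementary cutset. Under arbitrary monotone valuations, a partition into paths with at least $2k$ vertices each absorbs a surplus of $k$, and common and arbitrary valuations can give different spectra.

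Three questions remain. First, does Theorem~\ref{thm:tree} hold for arbitrary monotone valuations? Corollary~\ref{cor} gives partial support, while Theorem~\ref{thm:sep} shows that one cycle is enough to separate the two settings. Second, under common valuations, is the last \emph{no} at $m-\kappa(G)$ for every saturated graph with an elementary cutset? This is so for the three spectra computed in~\cite{CZ}. Third, our proof of Theorem~\ref{thm:paths} is not algorithmic. Can the allocation be found in time $f(k)\cdot m^{O(1)}$?

\end{document}
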